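\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\lang}[1]{\mathcal L(#1)}
\newcommand{\go}[1]{\xrightarrow{#1}}
\newcommand{\id}{\mathit{id}}
\newcommand{\di}{\mathsf{di}}
\newcommand{\lex}{\mathsf{lex}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\fair}{\mathsf f}
\newcommand{\fw}{\mathsf{fw}}
\newcommand{\bw}{\mathsf{bw}}
\newcommand{\back}[1]{\mathsf{bw}\textrm{-}{#1}}
\newcommand{\inc}[1]{\subseteq^{#1}}
\newcommand{\simu}[1]{\sqsubseteq^{#1}}
\newcommand{\ssim}[1]{\sqsubset^{#1}}
\newcommand{\first}{\operatorname{first}}
\newcommand{\hgt}{\operatorname{ht}}

\title{Pruning nondeterministic automata beyond direct simulation}
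\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We strengthen the four theorems of Clemente and Mayr that remove transitions
from a nondeterministic B\"uchi automaton (NBA) by comparing their endpoints.
Those theorems require accepting states to be matched immediately, and one
endpoint to be compared by simulation or by the identity. We relax both
requirements. In two of the rules, a fair continuation may be replaced by any
fair continuation whose \emph{first} accepting visit is no later. All remaining
comparisons can be made lexicographic. Moreover, trace inclusions can be used on
both endpoints, provided that one of them respects a ranking of the transitions.
This also strengthens the rules for finite words.

The new acceptance conditions are maximal: pruning becomes incorrect under every
strictly coarser transitive condition (closed under extension, in the backward
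case). Among the closed, prefix-invariant preorders that extend direct matching,
exactly one is incorrect for pruning, namely the one that defines fair
simulation.

The new simulations are computable in polynomial time for any fixed lookahead.
They reduce a family of arbitrarily large NBA to five states, although these
automata have no proper language-preserving quotient and are unchanged by the
pruning and saturation rules of Clemente and Mayr.
\end{abstract}

\section{Introduction}

Nondeterministic B\"uchi automata represent $\omega$-regular languages in model
checking, in termination analysis and in decision procedures for logics.
The cost of these applications depends on the size of the automata. Since exact
minimization is PSPACE-hard, tools rely on local transformations that preserve
the language. One of the most effective is \emph{transition pruning}, whose
general theory is due to Clemente and Mayr \cite{CM13,CM19}.

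\subsection{Transition pruning}

For relations $R_b,R_f$ on states, pruning with $P(R_b,R_f)$ removes, all at
once, the transitions $p\go\sigma r$ for which there is a transition
$p'\go\sigma r'$ with $p\,R_b\,p'$ and $r\,R_f\,r'$. The relation is \emph{good
for pruning} (GFP) if the language is preserved. The main results of
\cite[Theorems 5.3--5.6]{CM19} state that the four rules in the middle column of
Table~\ref{tab:summary} are GFP on every NBA. Here $\sqsubseteq$ denotes
simulation, $\subseteq$ denotes trace inclusion, and $\bw$ marks backward
relations.

These rules have two restrictions. First, all relations are \emph{direct}: every
visit to an accepting state must be matched at the same step. Second, one
endpoint must be compared by strict simulation or by the identity.
Counterexamples in \cite{CM19} exclude the standard ways of relaxing them,
namely delayed or fair simulation, and unrestricted trace inclusion on both
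endpoints. The first restriction is costly, since the experiments in \cite{CM19}
show that fair lookahead simulation can be much larger than its direct
counterpart.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|l|l}
rule & Clemente and Mayr & Corollary~\ref{cor:rules}\\ \hline
(1) & $P(\id,R)$, \ $R$ contained in $\inc\di$
    & $P(\id,R)$, \ $R$ contained in $\inc\pr$\\
(2) & $P(R,\id)$, \ $R$ contained in $\inc{\back\di}$
    & $P(R,\id)$, \ $R$ contained in $\inc{\back\lex}$\\
(3) & $P(\ssim{\back\di},\inc\di)$
    & $P(\ssim{\back\di},\inc\pr)$ and $P(\ssim{\back\lex},\inc\pr)$\\
(4) & $P(\inc{\back\di},\ssim\di)$
    & $P(\inc{\back\lex},\ssim\di)$ and $P(\inc{\back\lex},\ssim\lex)$
\end{tabular}
\caption{Old and new GFP relations on NBA. The relation $R$ is a strict partial
order. Each relation in the table is applied on its own.}
\label{tab:summary}
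\end{table}

We relax the first restriction by two new conditions. In the forward direction,
both ask that a fair trace be matched by a fair trace. The \emph{prompt}
condition ($\pr$) adds only that the matching trace reaches its first accepting
state no later. In particular, if $r'$ is accepting then $r\inc\pr r'$ is plain
language inclusion. The \emph{lexicographic} condition ($\lex$) asks that
accepting states be matched immediately, but only until the matching trace has
made one extra accepting visit.

We relax the second restriction by assigning ranks to transitions.
Theorems~\ref{thm:left} and~\ref{thm:right} allow trace inclusions on both
endpoints, as long as one of them respects the ranks. Rules (1) and (3) are
instances of the former theorem, and rules (2) and (4) of the latter. Clemente
and Mayr raised the question of a common generalization of their rules (1) and
(3). One of their own examples shows that no single GFP relation can contain
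both in general, so a parameter such as the ranking is needed. Ranks also give
stronger rules for nondeterministic finite automata (NFA); see
Theorem~\ref{thm:nfa}.

A fifth result, \cite[Theorem 5.7]{CM19}, combines rule (1) with a rule for
transient transitions. We show that it fails as stated, and prove a corrected
version with coarser relations (Theorem~\ref{thm:safe}).

\subsection{The limits of pruning}

The conditions in the right column of Table~\ref{tab:summary} cannot be weakened
further. Replacing any one of them by a strictly coarser transitive condition
makes the rule incorrect, where backward conditions are assumed to be closed
under extension (Theorem~\ref{thm:maximal}).

We also classify all conditions given by a closed, prefix-invariant preorder
that extends direct matching. Examples are the comparison of the numbers of
accepting visits on all prefixes, and the comparison of their discounted sums.
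Every such preorder yields four correct pruning rules, except for the trivial
one, which defines fair simulation (Theorem~\ref{thm:classification}).

\subsection{Lookahead simulations}

The new relations have lookahead approximations that are computable in
polynomial time for fixed lookahead. Already with lookahead one, they give an
unbounded gain in the number of states over any combination of quotienting with
the pruning and saturation rules of \cite{CM19} (Theorem~\ref{thm:gap}).

\subsection{Earlier work}

Pruning by direct simulation on one endpoint goes back to Bustan and Grumberg
\cite{BG03} and to Somenzi and Bloem \cite{SB00}, who also treated transient
transitions. Gurumurthy, Bloem and Somenzi \cite{GBS02} use fair simulation to
propose merges and removals, and then check each proposed change. Almeida,
Hol\'ik and Mayr \cite{AHM16} extended the rules of \cite{CM13} to finite trees.

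The lexicographic comparison of runs comes from B\"uchi complementation.
Fogarty, Kupferman, Wilke and Vardi \cite{FKWV13}, building on \cite{MS95,KW08},
use it to delete edges from the run DAG of a single word. Their Lemma~3.3 is the
closest precursor of our rule (2), and Lemma~\ref{lem:optimal} generalizes the
lexicographically maximal accepting run used in its proof. Asking the simulating
run to accept no later than the simulated one is the idea behind the early
simulations of \cite{CHL18}, where it serves for subsumption. Arguing about
pruning by means of extremal traces is due to \cite{CM13,CM19}.

\subsection*{Outline of the paper}

Sec.~\ref{sec:prelim} defines the relations. Sec.~\ref{sec:pruning} proves the
pruning theorems, and Sec.~\ref{sec:limits} proves maximality and the
classification. Sec.~\ref{sec:lookahead} treats computation and the gain in
size, and Sec.~\ref{sec:conclusion} lists open problems.

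\section{Preliminaries}\label{sec:prelim}

The strict part of a preorder $\sqsubseteq$ is written $\sqsubset$, and
similarly for $\subseteq$. Sequences of numbers of equal length are compared
lexicographically by $\le$.

An NBA is a tuple $\A=(\Sigma,Q,I,F,\delta)$ with a finite alphabet $\Sigma$, a
finite set of states $Q$, initial states $I$, accepting states $F$ and
transitions $\delta\subseteq Q\times\Sigma\times Q$. We do not assume that $\A$
is complete. For a finite or infinite trace
$\pi=q_0\go{\sigma_0}q_1\go{\sigma_1}\cdots$, we write $\pi_i$ for the
transition from $q_i$ to $q_{i+1}$, and $\pi[0..i]$ for the prefix ending in
$q_i$. The trace is \emph{initial} if $q_0\in I$. Its \emph{profile}
$\alpha(\pi)$ is the bit sequence that has a $1$ at position $i$ iff $q_i\in F$.
A profile is \emph{fair} if it has infinitely many $1$s, and a trace is fair if
its profile is. We write $\first(x)$ for the position of the first $1$ in a fair
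profile $x$.

The language $\lang q$ consists of the words that have a fair trace from $q$,
and $\lang\A=\bigcup_{q\in I}\lang q$. A state is \emph{dead} if it lies on no
initial fair trace. We write $\lambda t\pi$ for a finite trace $\lambda$
followed by a transition $t$ and a trace $\pi$, so that
$\alpha(\lambda t\pi)=\alpha(\lambda)\alpha(\pi)$. Infinite traces and profiles
carry the product topology. The initial traces on a fixed infinite word form a
compact space.

For a strict partial order $R$ on $Q$, let $\hgt_R(q)$ be the number of states
$R$-below $q$. It increases strictly along $R$. If $R$ is the strict part of a
preorder, then $\hgt_R$ is also monotone along that preorder.

\subsection{Forward and backward conditions}

A \emph{forward condition} is a preorder $C$ on fair profiles. We write
$r\inc C r'$ if for every fair trace $\pi$ from $r$ there is a fair trace $\pi'$
from $r'$, on the same word, with $\alpha(\pi)\,C\,\alpha(\pi')$. In the
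corresponding simulation game, Spoiler builds $\pi$ one transition at a time,
and Duplicator answers each transition with one on the same letter. A player who
cannot move loses. Duplicator wins an infinite play if $\pi$ is not fair, or if
both traces are fair and $\alpha(\pi)\,C\,\alpha(\pi')$. We write $r\simu C r'$
if she has a winning strategy.

A \emph{backward condition} is a preorder $B$ on finite profiles that relates
only profiles of equal length and is closed under extension: $u\,B\,v$ implies
$ub\,B\,vb$ for $b\in\{0,1\}$. We write $p\inc{\back B}p'$ if for every initial
trace $\lambda$ ending in $p$ there is an initial trace $\lambda'$ ending in
$p'$, on the same word, with $\alpha(\lambda)\,B\,\alpha(\lambda')$. In the game
for $\simu{\back B}$ the traces are built backwards, and Spoiler may stop
whenever his current state is initial. Duplicator then wins iff her state is
initial and the two profiles, read forwards, are related by $B$. She loses if
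she cannot answer a move, and she wins all other plays.

All these relations are preorders; for the games, this follows by composing
strategies. Each simulation is contained in the corresponding trace inclusion.

\begin{definition}
The \emph{lexicographic} condition $\lex$ relates $x$ to $y$ iff $x\le y$. It is
used both forwards and backwards. The \emph{prompt} forward condition $\pr$
relates $x$ to $y$ iff $\first(y)\le\first(x)$. The \emph{fair} forward
condition $\fair$ relates all fair profiles.
\end{definition}

The direct relations $\simu\di$, $\inc\di$, $\simu{\back\di}$ and
$\inc{\back\di}$ are the usual ones. Duplicator must be in an accepting state
whenever Spoiler is, whether or not his trace is fair. In $\simu{\back\di}$ she
must match initial states in the same way. Thus $\inc\di$, $\inc\lex$,
$\inc\pr$, $\inc\fair$ is an increasing chain of relations, and so is the
corresponding chain of simulations. The backward direct relations are contained
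in the backward lexicographic ones.

\begin{lemma}\label{lem:propagate}
Let $\kappa\in\{\di,\lex\}$, and let Duplicator follow a winning strategy.
\begin{enumerate}
\item In the game for $\simu{\back\kappa}$, every pair of states reached belongs
to $\simu{\back\kappa}$.
\item In the game for $\simu\kappa$, every pair of states reached while the two
profiles agree belongs to $\simu\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Duplicator wins from the pair by continuing her strategy. This is immediate for
$\di$. For $\lex$, the first claim holds because $us\le vs'$ with $|u|=|v|$
implies $u\le v$. The second holds because $ux\le uy$ implies $x\le y$.
\end{proof}

\subsection{Pruning}

Pruning with a relation $P\subseteq\delta\times\delta$ removes every $t$ such
that $(t,t')\in P$ for some $t'$. The relation is GFP if this preserves the
language. Every subset of a GFP relation is GFP. As in \cite{CM19}, let
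\[
P(R_b,R_f)=\{((p,\sigma,r),(p',\sigma,r'))\in\delta\times\delta
\mid p\,R_b\,p'\text{ and }r\,R_f\,r'\}.
\]

\section{Transition pruning with ranks}\label{sec:pruning}

Repeatedly replacing a pruned transition by a better one can fail in two ways.
The replacements may run in a circle, or they may postpone acceptance forever.
We use ranks to exclude the first failure and profiles to exclude the second.

\begin{definition}\label{def:ranked}
A \emph{ranking} is any function $h\colon\delta\to\mathbb N$. Let $h(\pi)$ be
the sequence of ranks along $\pi$.
\begin{itemize}
\item $p\inc\bw_h p'$ holds if for every initial trace $\lambda$ ending in $p$
there is an initial trace $\lambda'$ ending in $p'$, on the same word, with
$\alpha(\lambda)\le\alpha(\lambda')$ and $h(\lambda)\le h(\lambda')$.
\item $r\inc\fw_h r'$ holds if for every fair trace $\pi$ from $r$ there is a
fair trace $\pi'$ from $r'$, on the same word, such that either
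$\alpha(\pi)<\alpha(\pi')$, or $\alpha(\pi)=\alpha(\pi')$ and
$h(\pi_j)\le h(\pi'_j)$ for all $j$.
\end{itemize}
Finally, let $P_h(R_b,R_f)=\{(t,t')\in P(R_b,R_f)\mid h(t)<h(t')\}$.
\end{definition}

\subsection{Pruning NBA}

We first let the backward relation respect the ranks.

\begin{theorem}\label{thm:left}
For every NBA and every ranking $h$, the relation $P_h(\inc\bw_h,\inc\pr)$ is
GFP.
\end{theorem}

\begin{proof}
Let $w\in\lang\A$. We construct initial fair $w$-traces $\rho^0,\rho^1,\dots$,
starting from an arbitrary one. If $\rho^k$ uses no pruned transition, we are
done. Otherwise write $\rho^k=\lambda t\pi$, where $t=\rho^k_{i_k}$ is its first
pruned transition. Choose a transition $t'$ to which $t$ is related. Let
$\rho^{k+1}=\lambda't'\pi'$, where $\lambda'$ is given by $\inc\bw_h$ and $\pi'$
by $\inc\pr$. Then
\begin{enumerate}
\item[(a)] $h(\rho^k[0..i_k+1])<h(\rho^{k+1}[0..i_k+1])$;
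\item[(b)] $\alpha(\rho^k[0..i_k])\le\alpha(\rho^{k+1}[0..i_k])$;
\item[(c)] the first accepting position greater than $i_k$ is no later in
$\rho^{k+1}$ than in $\rho^k$.
\end{enumerate}
Assume that the construction never stops.

We claim that $i_k\to\infty$. Otherwise let $i=\liminf_k i_k$. By (a), the
vector $h(\rho^k[0..i+1])$ is eventually nondecreasing in $k$, and it increases
strictly for the infinitely many $k$ with $i_k=i$. This is impossible, since it
takes finitely many values.

By (b), for each $n$ the profile $\alpha(\rho^k[0..n])$ is therefore eventually
nondecreasing, and hence eventually constant. So the profiles converge to some
$x\in\{0,1\}^\omega$.

We show that $x$ is fair. Fix $n$. Choose $K$ such that, for all $k\ge K$, we
have $i_k\ge n$ and $\alpha(\rho^k[0..n])$ is a prefix of $x$. Let $e_k$ be the
first accepting position of $\rho^k$ greater than $n$. Then $e_{k+1}\le e_k$ for
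$k\ge K$. If $e_k>i_k$, this follows from (c). If $e_k\le i_k$, it follows from
(b), because the two profiles agree up to position $n$, so that $e_{k+1}>e_k$
would make the new prefix lexicographically smaller. Hence every $\rho^k$ with
$k\ge K$ has an accepting position in $\{n+1,\dots,e_K\}$, and $x$ has a $1$
there.

For every $n$ and all large $k$, the prefix $\rho^k[0..n]$ uses no pruned
transition and its profile is a prefix of $x$. By K\"onig's Lemma, the pruned
automaton has an initial $w$-trace with profile $x$. Thus it accepts $w$.
\end{proof}

For the theorem in which the forward relation respects the ranks, we first
optimize the profile and then break ties. We state both steps in the generality
needed in Sec.~\ref{sec:classification}.

\begin{definition}
An \emph{invariant order} is a preorder $\preceq$ on $\{0,1\}^\omega$ such that
\begin{enumerate}
\item[(I1)] $x\preceq y$ whenever $x_i\le y_i$ for all $i$;
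\item[(I2)] $x\preceq y$ iff $bx\preceq by$, for $b\in\{0,1\}$;
\item[(I3)] $\preceq$ is a closed subset of
$\{0,1\}^\omega\times\{0,1\}^\omega$.
\end{enumerate}
It is \emph{trivial} if it relates all pairs.
\end{definition}

The lexicographic order is a nontrivial invariant order.

\begin{lemma}\label{lem:optimal}
Let $\preceq$ be a nontrivial invariant order and let $w\in\lang\A$. There is a
nonempty closed set $Z$ of initial fair $w$-traces with pairwise
$\preceq$-equivalent profiles, such that $Z$ contains every initial fair
$w$-trace whose profile is $\preceq$-above the profile of a member of $Z$.
\end{lemma}

\begin{proof}
We first show that $uz\not\preceq u0^\omega$ whenever $u$ is finite and $z$
contains a $1$. Otherwise, cancelling the common prefix by (I2) and applying
(I1) gives $10^\omega\preceq0^\omega$. Then $v10^\omega\preceq v0^\omega$ for
all finite $v$. Deleting the $1$s one at a time, we get
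$v0^\omega\preceq0^\omega$ for all finite $v$. By (I3) and (I1), it follows that
$x\preceq0^\omega\preceq y$ for all $x,y$, a contradiction.

Let $Y$ be the closure of the set of initial fair $w$-traces. For $\rho\in Y$,
the set $U(\rho)=\{\rho'\in Y\mid\alpha(\rho)\preceq\alpha(\rho')\}$ is nonempty
and compact. Every chain of such sets has a common point $\rho'$, and $U(\rho')$
is contained in all members of the chain. By Zorn's Lemma, some set $Z=U(\rho)$
is minimal under inclusion. Then $U(\rho')=Z$ for all $\rho'\in Z$, which gives
every claim except fairness.

Suppose that a trace in $Z$ has profile $u0^\omega$. Since it lies in $Y$, some
initial fair $w$-trace has a profile of the form $uz$. By (I1), this trace is in
$Z$ too. Hence $uz\preceq u0^\omega$, which we have excluded.
\end{proof}

\begin{lemma}\label{lem:ties}
Let $Z$ be a nonempty closed set of infinite initial $w$-traces, and let
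$D\subseteq\delta$. Let $g$ map finite initial traces to $\mathbb N$, and put
$g_j(\rho)=g(\rho[0..j+1])$. Suppose that whenever $\rho\in Z$ and
$\rho_i\in D$, there is $\rho'\in Z$ with
\[
g_i(\rho)<g_i(\rho')\qquad\text{and}\qquad
g_j(\rho)\le g_j(\rho')\ \text{ for all }j>i.
\]
Then some trace in $Z$ avoids $D$. The same holds with $j<i$ in place of $j>i$.
\end{lemma}

\begin{proof}
For each $n$, the vector $(g_n,\dots,g_0)$ takes finitely many values on $Z$.
Choose $\rho^n\in Z$ that maximizes it lexicographically. By the hypothesis,
$\rho^n_i\notin D$ for all $i\le n$. By compactness, the traces $\rho^n$ have a
limit point in $Z$, and it avoids $D$. For the second statement, use the vector
$(g_0,\dots,g_n)$.
\end{proof}

\begin{theorem}\label{thm:right}
For every NBA and every ranking $h$, the relation
$P_h(\inc{\back\lex},\inc\fw_h)$ is GFP.
\end{theorem}

\begin{proof}
Let $w\in\lang\A$, and take $Z$ from Lemma~\ref{lem:optimal} for the
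lexicographic order. All traces in $Z$ have the same profile. Suppose that
$\rho=\lambda t\pi\in Z$ and that $t$ is related to $t'$. The two inclusions
give an initial fair $w$-trace $\rho'=\lambda't'\pi'$ with
$\alpha(\rho)\le\alpha(\rho')$. Hence $\rho'\in Z$, and so
$\alpha(\pi)=\alpha(\pi')$. By the choice of $\pi'$, we then have
$h(\pi_j)\le h(\pi'_j)$ for all $j$. Moreover, $h(t)<h(t')$.
Apply Lemma~\ref{lem:ties}, where $D$ is the set of pruned transitions and $g$
is the rank of the last transition. It yields an initial fair $w$-trace of the
pruned automaton.
\end{proof}

Suitable rankings now give the right column of Table~\ref{tab:summary}, and
therefore also the middle one. We keep both values of $\kappa$ below, because
the strict parts of two nested preorders need not be nested.

\begin{corollary}\label{cor:rules}
Let $\kappa\in\{\di,\lex\}$. Each of the following relations is GFP on every
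NBA:
\begin{enumerate}
\item[(1)] $P(\id,R)$, for every strict partial order $R$ contained in
$\inc\pr$;
\item[(2)] $P(R,\id)$, for every strict partial order $R$ contained in
$\inc{\back\lex}$;
\item[(3)] $P(\ssim{\back\kappa},\inc\pr)$;
\item[(4)] $P(\inc{\back\lex},\ssim\kappa)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), apply Theorem~\ref{thm:left} with $h(p,\sigma,r)=\hgt_R(r)$.
For (2), apply Theorem~\ref{thm:right} with $h(p,\sigma,r)=\hgt_R(p)$.

For (3), let $h(p,\sigma,r)=\hgt_{\ssim{\back\kappa}}(p)$. By
Lemma~\ref{lem:propagate}, Duplicator's answer to an initial trace has pointwise
larger or equal ranks. So $\simu{\back\kappa}$ is contained in $\inc\bw_h$, and
Theorem~\ref{thm:left} applies.

For (4), let $h(p,\sigma,r)=\hgt_{\ssim\kappa}(r)$. Duplicator's answer to a
fair trace has a lexicographically larger or equal profile. If the profiles are
equal, then by Lemma~\ref{lem:propagate} her ranks are pointwise larger or
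equal. So $\simu\kappa$ is contained in $\inc\fw_h$, and
Theorem~\ref{thm:right} applies.
\end{proof}

\subsubsection*{Transient and safe transitions}

A transition is \emph{transient} if it lies on no cycle. Let
$P_t(\id,\subset^\fair)$ consist of the pairs in $P(\id,\subset^\fair)$ whose
second transition is transient. Theorem~5.7 of \cite{CM19} asserts that
$P(\id,\subset^\di)\cup P_t(\id,\subset^\fair)$ is GFP. For a counterexample,
take the initial state $p$, the accepting state $r$, and the transitions
\[
p\go a p,\qquad p\go a q,\qquad p\go{a,b}r,\qquad q\go{a,b}r,\qquad r\go a r.
\]
We have $r\subset^\fair q\subset^\di p$, where strictness is witnessed by
$ba^\omega$ and $aba^\omega$. So $p\go a r$ is removed because of the transient
transition $p\go a q$, which is itself removed because of $p\go a p$. The word
$a^\omega$ is lost. Completing the automaton with dead states does not affect
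this.

Each of the two relations is GFP on its own, so applying them separately is
correct. They can also be combined if the better transition is required to
survive. Call a transition \emph{safe} if every cycle through it contains an
accepting state. Transient transitions are safe, and so are transitions with an
accepting endpoint.

\begin{theorem}\label{thm:safe}
Let $\A$ be an NBA and $D\subseteq\delta$. Suppose that for every
$(p,\sigma,r)\in D$ there is $t'=(p,\sigma,r')\in\delta\setminus D$ such that
either $r\inc\pr r'$, or $t'$ is safe and $r\inc\fair r'$. Then removing $D$
preserves the language.
\end{theorem}

\begin{proof}
Construct initial fair traces $\rho^k$ as in the proof of
Theorem~\ref{thm:left}, with $\lambda'=\lambda$ and with $t'$ as in the
hypothesis. Assume that the construction never stops. Since $t'\notin D$, the
positions $i_k$ increase strictly. Hence the traces converge to an initial trace
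$\rho$ that avoids $D$, agrees with $\rho^k$ up to position $i_k$, and has the
$k$-th inserted transition as $\rho_{i_k}$.

Suppose that $\rho$ is not fair. Then, from some position $n$ on, it visits no
accepting state and uses only transitions that it uses infinitely often. None of
these transitions is safe. So all steps with $i_k>n$ use $\inc\pr$. For such
$k$, the first accepting position $e_k>n$ of $\rho^k$ satisfies $e_k>i_k$, and
therefore $e_{k+1}\le e_k$. This contradicts $i_k\to\infty$.
\end{proof}

\subsection{Pruning NFA}

An NFA accepts a finite word if it has an initial trace on it that ends in $F$.
Let $\inc\fw$ be inclusion of the languages accepted from two states, and let
$\inc\bw$ be inclusion of the languages leading to them. On NFA, we define
$\inc\bw_h$ as in Definition~\ref{def:ranked}, but without the requirement on
profiles.

\begin{theorem}\label{thm:nfa}
For every NFA and every ranking $h$, the relation $P_h(\inc\bw_h,\inc\fw)$ is
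GFP.
\end{theorem}

\begin{proof}
Among the accepting traces on a given word, take one whose rank sequence is
lexicographically maximal. Suppose that it is $\lambda t\pi$ with $t$ related to
$t'$. Then there is an accepting trace $\lambda't'\pi'$ with
$h(\lambda)\le h(\lambda')$ and $h(t)<h(t')$, a contradiction.
\end{proof}

The rankings used for Corollary~\ref{cor:rules}(1) and (3) give two of the four
NFA rules of \cite[Theorems 5.8--5.11]{CM19}. The other two follow by reversing
the automaton.

The theorem is strictly stronger than these rules. For $1\le i\le n$, take the
transitions
\[
s\go{c_i,d_i}q_i\go b p_i,\qquad s\go{c_i}q_c\go b p,\qquad
s\go{d_i}q_d\go b p.
\]
Add a reversed copy with barred states and barred letters, and the transitions
$p\go a\bar p$ and $p_i\go a\bar p_j$ for all $i,j$. Let $s$ be initial and
$\bar s$ accepting. Give every state other than $\bar s,\bar q_j,\bar p_j$
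($1\le j\le n$) a transition to $\bar s$ on a fresh letter. Symmetrically, give
every state other than $s,q_i,p_i$ ($1\le i\le n$) a transition from $s$ on a
fresh letter.

The only inclusions between distinct states are $p_i\inc\bw p$ and
$\bar p_j\inc\fw\bar p$. They are not simulations, since a simulation would
force a further inclusion for $q_i$ or $\bar q_j$. Also, $p_i$ and $p$ have no
common successor on any letter, and $\bar p_j$ and $\bar p$ have no common
predecessor on any letter. So the four rules of \cite{CM19} remove nothing.
Now let $h$ be $1$ on $p\go a\bar p$ and $0$ elsewhere. Then
Theorem~\ref{thm:nfa} removes all $n^2$ transitions $p_i\go a\bar p_j$, and only
$O(n)$ transitions remain.

\section{The limits of pruning}\label{sec:limits}

\subsection{Maximality}

The next theorem shows that no occurrence of $\pr$ or $\lex$ in
Corollary~\ref{cor:rules} can be replaced by a strictly coarser condition. The
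conditions need not be regular or computable.

\begin{theorem}\label{thm:maximal}
Let $\kappa\in\{\di,\lex\}$. Each relation below fails to be GFP on some NBA.
\begin{enumerate}
\item[(a)] $P(\id,\ssim C)$ and $P(\ssim{\back\kappa},\ssim C)$, for every
forward condition $C\supsetneq\pr$.
\item[(b)] $P(\simu{\back\di},\ssim C)$, for every forward condition
$C\supsetneq\lex$.
\item[(c)] $P(\ssim{\back B},\id)$ and $P(\ssim{\back B},\ssim\kappa)$, for
every backward condition $B\supsetneq\lex$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We adapt the counterexamples for delayed simulation in \cite{CM19}. There
are fair profiles $x\,C\,y$ with $m=\first(x)<\first(y)$. Since $C$ is
transitive and contains $\pr$, we get $0^m1^\omega\,C\,0^{m+1}1^\omega$. Take
$I=\{p,q\}$, $F=\{r_m\}$ and
\[
p\go{a,b}p,\quad p\go a q,\quad q\go a q,\quad
q\go{a,b}r_0\go a\cdots\go a r_m,\quad r_m\go a r_m.
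\]
Duplicator can answer the only infinite trace from $r_0$ by
$q\,r_0\,r_1\cdots$. As $r_0$ cannot read $b$, we have $r_0\ssim C q$. Moreover
$q\ssim{\back\kappa}p$, since Duplicator can stay in $p$, and $q$ has no
incoming $b$-transition. Both relations thus remove $q\go a r_0$, the first
because of $q\go a q$ and the second because of $p\go a q$. The word $a^\omega$
is lost.

(b) There are fair profiles $x>y$ with $x\,C\,y$. Choose a $1$ in $x$ after the
first position where they differ. Let $v$ be the prefix of $x$ that ends with
this bit, with the bit changed to $0$. Then $y<vz<x$ for all $z$. By
transitivity, $C$ relates any two fair profiles that start with $v$.

Let $\ell=|v|$. Take a non-accepting initial state $s$ and two chains
\[
s\go c p_1\go c\cdots\go c p_\ell\go c p,\qquad
s\go c q_1\go c\cdots\go c q_\ell\go c q,
\]
where both $p_1\cdots p_\ell$ and $q_1\cdots q_\ell$ have profile $v$, and $p,q$
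are not accepting. Add accepting states $r,r'$ and the transitions
\[
p\go{a,b}p,\quad q\go{a,b}q,\quad p\go a r',\quad q\go a r,\quad
r'\go{a,b}r,\quad r\go a r,\quad q_1\go b r.
\]
We have $p_1\simu C q_1$: Duplicator follows her chain, waits in $q$ until
Spoiler has reached $r$, and then moves to $r$. If his trace is fair then so is
hers, and both profiles start with $v$. The relation is strict, since $p_1$
cannot read $b$. So $s\go c p_1$ is removed. By the symmetry of the chains,
$q\simu{\back\di}p$. Also $r\ssim C r'$, since all infinite traces from these
states have profile $1^\omega$ and only $r'$ reads $b$. So $q\go a r$ is removed
as well. The word $c^{\ell+1}a^\omega$ is lost.

(c) There are finite profiles $u>v$ with $u\,B\,v$. For finite $z,z'$ of equal
length we have $uz\,B\,vz$ and $vz<uz'$, and hence $uz\,B\,uz'$. Take a chain
$q_1\go a\cdots\go a q_\ell$ with profile $u$, where $q_1$ is the only initial
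state. Add a non-accepting state $s$, accepting states $r,r'$, and the
transitions
\[
q_\ell\go a s,\quad q_\ell\go a r,\quad s\go{a,b}s,\quad s\go a r,\quad
s\go a r',\quad r'\go{a,b}r,\quad r\go a r.
\]
We have $r\simu{\back B}s$: Duplicator stays in $s$ while Spoiler is in
$\{s,r,r'\}$, and then follows him into the chain. If he stops, both profiles
start with $u$. The relation is strict, because $a^\ell b$ leads only to $s$.
Moreover $r\ssim\kappa r'$. Both relations thus remove $r\go a r$, the first
because of $s\go a r$ and the second because of $s\go a r'$. No accepting cycle
remains, and $a^\omega$ is lost.
\end{proof}

\subsection{Classification of invariant orders}\label{sec:classification}

An invariant order $\preceq$ restricts to a forward condition. It also induces a
backward condition, which relates $u$ to $v$ iff $|u|=|v|$ and $ux\preceq vx$
for all $x\in\{0,1\}^\omega$. We denote both conditions by $\preceq$. Besides
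the pointwise and the lexicographic order, the following are nontrivial
invariant orders, the second for any fixed $0<\gamma<1$:
\[
\forall n\colon\sum_{i\le n}x_i\le\sum_{i\le n}y_i,
\qquad\qquad
\sum_i\gamma^ix_i\le\sum_i\gamma^iy_i.
\]

\begin{theorem}\label{thm:classification}
For an invariant order $\preceq$, consider the rules
\begin{enumerate}
\item[(1)] $P(\id,R)$, for strict partial orders $R$ contained in $\inc\preceq$;
\item[(2)] $P(R,\id)$, for strict partial orders $R$ contained in
$\inc{\back\preceq}$;
\item[(3)] $P(\ssim{\back\di},\inc\preceq)$;
\item[(4)] $P(\inc{\back\preceq},\ssim\preceq)$.
\end{enumerate}
If $\preceq$ is nontrivial, then each rule is GFP on every NBA. If $\preceq$ is
trivial, then each rule fails on some NBA.
\end{theorem}

\begin{proof}
The second claim follows from Theorem~\ref{thm:maximal}, using (a) for rules
(1), (3) and (4), and (c) for rule (2).

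Let $\preceq$ be nontrivial and $w\in\lang\A$. Take $Z$ from
Lemma~\ref{lem:optimal}. Suppose that $\rho=\lambda t\pi\in Z$, where
$t=\rho_i=(p,\sigma,r)$ is related to $t'=(p',\sigma,r')$. Each rule gives an
initial fair $w$-trace $\rho'=\lambda't'\pi'$. Here we copy the given trace on a
side compared by $\id$, and use Duplicator's answer on a side compared by
simulation. Put $u=\alpha(\lambda)$ and $v=\alpha(\lambda')$. In all cases
$ux\preceq vx$ for every $x$; for rule (3) this is (I1). By (I2),
\[
\alpha(\rho)=u\,\alpha(\pi)\preceq v\,\alpha(\pi)\preceq v\,\alpha(\pi')
=\alpha(\rho'),
\]
so $\rho'\in Z$. It remains to find a function $g$ for Lemma~\ref{lem:ties}.

For rule (1), let $g$ be $\hgt_R$ of the target of the last transition. For rule
(3), let $g$ be $\hgt_{\ssim{\back\di}}$ of its source. In both cases the
hypothesis of the lemma holds with $j<i$, for rule (3) by
Lemma~\ref{lem:propagate}. For rule (2), let $g$ be $\hgt_R$ of the source of
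the last transition. Then the hypothesis holds with $j>i$.

For rule (4), $g$ depends on the history. Let $\mu,\mu'$ be finite initial
traces of equal length, ending in $q,q'$, and let $\beta,\beta'$ be their
profiles without the last bit. Write $\mu\trianglelefteq\mu'$ if Duplicator wins
the forward game from $(q,q')$ in which a fair profile $x$ must be answered by a
fair profile $y$ with $\beta x\preceq\beta'y$. By composing strategies,
$\trianglelefteq$ is a preorder. Let $g(\mu)$ be the number of traces
$\trianglelefteq$-below $\mu$, which is finite.

Since $x\preceq y$ implies $ux\preceq vy$, Duplicator's strategy for
$r\simu\preceq r'$ witnesses $\rho[0..i+1]\trianglelefteq\rho'[0..i+1]$. Its
continuations witness $\rho[0..j+1]\trianglelefteq\rho'[0..j+1]$ for all $j>i$.
Hence $g_j(\rho)\le g_j(\rho')$ for $j\ge i$. Suppose that also
$\rho'[0..i+1]\trianglelefteq\rho[0..i+1]$. Then, from $(r',r)$, Duplicator can
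answer every fair $y$ by a fair $x$ with $vy\preceq ux\preceq vx$. By (I2) this
gives $y\preceq x$, so $r'\simu\preceq r$, contrary to strictness. Therefore
$g_i(\rho)<g_i(\rho')$.
\end{proof}

\begin{remark}
For $\gamma>1/2$ and large $m$, the discounted order relates $10^m1^\omega$ to
$01^\omega$. So it is contained neither in $\pr$ nor in $\lex$. By
Theorems~\ref{thm:maximal} and~\ref{thm:classification}, none of the rules (1),
(3) and (4) has a \emph{greatest} correct forward condition.
\end{remark}

\section{Lookahead simulation and automata reduction}\label{sec:lookahead}

\subsection{Computing the relations}

We approximate trace inclusions by the $k$-lookahead games of \cite{CM19}. In
each round Spoiler announces $k$ transitions, Duplicator answers a nonempty
initial part of the announcement, and the rest is withdrawn. In a backward game,
Spoiler may instead announce at most $k$ transitions that lead back to an
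initial state, and stop. Duplicator must then answer all of them. The resulting
traces are compared as in the trace inclusion. For $k=1$ these are the
simulation games.

\begin{lemma}
For fixed $k$, the $k$-lookahead versions of $\inc\pr$, $\inc\lex$,
$\inc{\back\lex}$, $\inc\fw_h$ and $\inc\bw_h$ are computable in polynomial time
from $\A$ and $h$. Their transitive closures are contained in the respective
trace inclusions.
\end{lemma}

\begin{proof}
For the containment, let Spoiler follow a given trace, and note that the trace
inclusions are transitive.

For fixed $k$ the arena has polynomial size. We add a memory of constant size.
For $\pr$, it records who has accepted first, if anyone. For $\lex$, it records
the outcome of the comparison of the profiles so far. For $\inc\fw_h$, it also
records whether Duplicator has ever used a smaller rank than Spoiler. The memory
changes finitely often in every play. Call a value \emph{favourable} if the
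comparison succeeds when this value is the final one. Duplicator wins iff
Spoiler accepts finitely often, or she accepts infinitely often while the memory
is favourable. As for fair simulation \cite{EWS05}, this is a parity game with
three priorities, which can be solved in polynomial time.

In the backward games, the memory holds the outcomes of the lexicographic
comparisons of the suffixes built so far. A difference at a newly prepended
position overwrites the corresponding outcome. This gives a safety game.
\end{proof}

Since GFP is closed under subsets, these approximations can replace the trace
inclusions in Theorems~\ref{thm:left} and~\ref{thm:right} and in
Corollary~\ref{cor:rules}. In the two theorems, lookahead is then available on
both endpoints.

\subsection{An unbounded gain}

The quotient by an equivalence on $Q$ merges each class into one state. That
state inherits all transitions of the class, and it is initial or accepting if
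some member of the class is.

\begin{theorem}\label{thm:gap}
For every $n\ge1$ there is a strongly connected NBA $\A_n$ with $n+6$ states
over five letters such that:
\begin{enumerate}
\item[(a)] the relations $\inc\fair$ and $\inc{\back\di}$ are the identity;
\item[(b)] every quotient that merges two distinct states changes the language;
\item[(c)] pruning with $P(\ssim{\back\lex},\id)$, then pruning the result with
$P(\id,\ssim\pr)$, and removing dead states leaves five states.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $I=\{s\}$ and $F=\{p,r,q_1,\dots,q_n\}$, with the transitions
\[
\begin{array}{lll}
s\go{c,e}p,\quad & p\go c s,\quad & p\go a p'\go b p'\go a p,\\
s\go{d,e}r,      & r\go d s,      & r\go a r'\go b r'\go a r,\\
s\go e q_0,      & q_0\go{c,d}s,\quad
                 & q_0\go a q_1\go b\cdots\go b q_n\go a q_0.
\end{array}
\]

(a) Let $z=(ec)^\omega$. Each state below is the only one that accepts all the
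words listed for it, where $1\le i\le n$:
\[
\begin{array}{lll}
s\colon z, & p\colon ab^nacz, & r\colon ab^nadz,\\
q_0\colon cz,\ dz,\qquad & p'\colon b^nacz,\qquad & r'\colon b^nadz,\\
\multicolumn{3}{l}{q_i\colon b^{n-i}acz,\ b^{n-i}adz.}
\end{array}
\]
So $\inc\fair$ is the identity.

The words $\varepsilon,c,d,ca,da$ lead only to $s,p,r,p',r'$, respectively.
Hence none of these five states is $\inc{\back\di}$-below another state. For
$i\ge1$, the word $eab^{i-1}$ leads exactly to $q_i,p',r'$, of which only $q_i$
is accepting. Finally, $eab^{n-1}a$ leads exactly to $q_0,p,r$, and only the
trace to $q_0$ is accepting at position $2$. So $\inc{\back\di}$ is the identity
too.

(b) Suppose that $m\in\{s,p,r,p',r'\}$ is merged with a state $m'\ne m$. Take a
word $v$ that leads only to $m$ and, by (a), a word
$w\in\lang{m'}\setminus\lang m$. The quotient accepts $vw$, but $\A_n$ does not.
If $q_0$ is merged with $q_j$ for some $j\ge1$, then the quotient accepts
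$eab^{j-1}cz\notin\lang{\A_n}$. If $q_i$ is merged with $q_j$ for some
$1\le i<j$, then it accepts $eab^\omega\notin\lang{\A_n}$.

(c) We have $q_0\simu{\back\lex}p$. Duplicator answers $q_0$ by $p$ and every
other $q_i$ by $p'$ until both players reach $s$, and from then on she copies
Spoiler. Read forwards, the profiles agree up to the last visit to $s$. At the
next position, Duplicator is in the accepting state $p$ and Spoiler is in $q_0$.
The relation is strict because of the word $c$. Symmetrically,
$q_0\ssim{\back\lex}r$. So the first step removes $q_0\go c s$ and $q_0\go d s$.
It removes nothing else, because no other pairs of transitions share both their
letter and their target.

Afterwards $q_0$ has a single infinite trace, on $(ab^{n-1}a)^\omega$. The
accepting state $p$ has a fair trace on this word, and it also accepts $cz$. Thus
$q_0\ssim\pr p$, and the second step removes $s\go e q_0$. The other two
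$e$-transitions survive because of $cz$ and $dz$, and there is no other
nondeterminism. Exactly the states $q_0,\dots,q_n$ become dead.
\end{proof}

Every relation used in \cite{CM19} for pruning or saturating an NBA is contained
in $\inc\fair$ or in $\inc{\back\di}$. By (a) and (b), none of the reduction
procedures of that paper changes $\A_n$, even with exact trace inclusions in
place of lookahead simulations. The method of \cite{GBS02} does not change it
either, since it needs two distinct states related by fair simulation.

\section{Conclusion and Future Work}\label{sec:conclusion}

Transition pruning remains correct under prompt and lexicographic acceptance
conditions, and these are maximal in the sense of Theorem~\ref{thm:maximal}.
A ranking of the transitions can take over the role of simulation, so that trace
inclusions become available on both endpoints.

We have not implemented the new rules, and Theorem~\ref{thm:gap} says nothing
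about their effect on typical inputs. An experimental comparison is therefore
the next step. It is also open how to choose a ranking that removes many
transitions, and whether the results extend to parity automata and to automata
on infinite trees.

\end{document}
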